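# An Accelerated Interior Point Method for Harmonically Convex Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider convex programs with a bounded feasible region and a given strictly feasible point, in which the objective and the $m$ constraint functions are $k$-harmonically convex on the feasible region. We present an interior point method that finds an $\epsilon$-optimal solution in $\mathcal O((\sqrt m+k\,m^{1/4})L)$ iterations, provided that either $k$ or the optimal value is known. Here $L$ is logarithmic in $m$, $k$, $1/\epsilon$ and two measures of the quality of the starting point. An iteration consists of one matrix factorization and one line search. In earlier bounds for this class, $\log(1/\epsilon)$ is multiplied by $\sqrt m\,k^6$, $k(m+k)$ or $mk^2$. If a harmonic constant is known for each function, then $k\,m^{1/4}$ can be replaced by the $\ell_4$-norm of these constants. We also show that, in high dimension and for small $\epsilon$, deterministic second order methods need $\Omega(k\log(1/\epsilon))$ evaluations when $k\ge4$.

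**Key Words:** Convex programming, harmonic convexity, interior point methods, acceleration, complexity.

## 1 Introduction

The subject of this paper is the problem

$$\text{(CP)}\qquad \min\{f(x)\mid g_i(x)\le 0,\ i=1,\dots,m,\ x\in\mathcal R^n\},$$

where all functions are convex. We suppose that, for each of them, the Hessians at any two feasible points agree up to a factor $k$. This property is called $k$-harmonic convexity.

For linear programming, Karmarkar (Ref. 1) gave the first polynomial interior point method, and Renegar (Ref. 2) reduced the number of iterations per digit of accuracy to $\mathcal O(\sqrt m)$. The theory of self-concordant barriers of Nesterov and Nemirovsky (Ref. 3) gives the same bound for quadratic constraints. Harmonic convexity puts no restriction on third derivatives, so the logarithmic barrier of (CP) need not be self-concordant.

Mehrotra and Sun (Ref. 4) solved harmonically convex programs by path following in $\mathcal O(\sqrt m\,k^6\log(1/\epsilon))$ iterations. Sun and Qi (Ref. 5) obtained this bound under weaker differentiability assumptions. (We quote both bounds from Ref. 7.) Zhang (Ref. 6) formalized the condition and analyzed the Iri-Imai method under it. Sturm and Zhang (Ref. 7) then proposed a potential reduction method. Apart from terms that do not depend on $\epsilon$, it takes $\mathcal O(k(m+k)\log(1/\epsilon))$ iterations if $k$ is known, and $\mathcal O(mk^2\log(1/\epsilon))$ iterations if the optimal value is known.

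Similar conditions have reappeared under the name of Hessian stability (Ref. 8). For a single ball constraint, Carmon et al. (Ref. 9) used acceleration to reach $\mathcal O(k)$ linear systems, up to logarithmic factors. Linearly convergent methods for many functional constraints are given by Nesterov (Ref. 10, Section 2.3), Doikov and Nesterov (Ref. 11), and Zhang and Lan (Ref. 12). They solve a constrained subproblem in each iteration, and their rates depend on condition numbers in a fixed norm, which are not bounded in terms of $k$. We know of no dimension-free bound for general harmonically convex programs that improves on Refs. 4, 5 and 7.

We prove a bound in which the coefficient of $\log(1/\epsilon)$ is

$$\mathcal O(\sqrt m+k\,m^{1/4}).$$

As in Ref. 7, the feasible region must be bounded, an interior point must be given, and either $k$ or the optimal value must be known. The bound also improves on the product $k\sqrt m$, which one might hope to obtain by nesting an accelerated method and a path following method. For $k\le m^{1/4}$ it equals Renegar's bound for linear programming. If $k$ is known and the constraints are linear or quadratic, the coefficient drops to $\mathcal O(\sqrt m+k)$.

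Several ingredients are known. Accumulating quadratic minorants and moving towards their minimizer is Nesterov's technique of estimate sequences (Ref. 10; see also Ref. 13). Our shifted logarithms resemble Polyak's modified barrier (Ref. 14), and their effect is akin to Hessian-driven damping (Ref. 15). The start follows the two-phase pattern of Ref. 3. What we add is a shifted barrier of the *current linearization* of the constraints inside the estimate function, together with a rule for weighting new minorants.

Section 2 contains the assumptions and some tools. Section 3 develops the method for a linear objective. Section 4 proves the main results for a general objective. Section 5 gives a lower bound in terms of $k$, and Section 6 concludes.

## 2 Preliminaries

Write $s_i(x):=-g_i(x)$. Let $\mathcal F$ be the feasible region, $\mathcal F^0$ the set on which all $s_i$ are positive, and $f^*$ the optimal value. A point $x\in\mathcal F$ is *$\epsilon$-optimal* if $f(x)\le f^*+\epsilon$.

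**Assumption 2.1** The functions $f,g_1,\dots,g_m$ are convex and twice continuously differentiable on $\mathcal R^n$. The set $\mathcal F$ is bounded, and a point $x^0\in\mathcal F^0$ is given.

**Definition 2.1** For $k\ge1$, a function $g$ is *$k$-harmonically convex* on $\mathcal F$ if $\nabla^2g(x)\preceq k\nabla^2g(y)$ for all $x,y\in\mathcal F$.

**Assumption 2.2** On $\mathcal F$, the function $f$ is $k_0$-harmonically convex and each $g_i$ is $k_i$-harmonically convex.

The starting point enters our bounds through the logarithms of

$$\Theta:=\max_i\max_{x\in\mathcal F}s_i(x)/s_i(x^0),\qquad \Delta:=f(x^0)-f^*.$$

Put $Q_i:=\nabla^2g_i(x^0)/k_i$ and $|\xi|_i^2:=\xi^{\rm T}Q_i\xi$. Then

$$Q_i\preceq\nabla^2g_i(x)\preceq k_i^2Q_i\qquad(x\in\mathcal F).\tag{1}$$

Define

$$\ell_i(x;y):=g_i(x)+\nabla g_i(x)^{\rm T}(y-x),\qquad q_i(x;y):=\ell_i(x;y)+\tfrac12|y-x|_i^2 .$$

By (1),

$$\ell_i(x;y)\le q_i(x;y)\le g_i(y)\le0\qquad(x,y\in\mathcal F).\tag{2}$$

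**Lemma 2.1** For $y\in\mathcal F$ we have $|\nabla g_i(x^0)^{\rm T}(y-x^0)|\le5k_i^2\Theta s_i(x^0)$.

**Proof.** By (2), the inner product is at most $s_i(x^0)$. Let $y'=(x^0+y)/2$. Adding $q_i(y';x^0)\le0$ and $q_i(y';y)\le0$ gives $|y-x^0|_i^2\le8\Theta s_i(x^0)$. By (1), the inner product is at least $g_i(y)-g_i(x^0)-\frac12k_i^2|y-x^0|_i^2\ge-(1+4k_i^2)\Theta s_i(x^0)$. □

Let $\Psi$ be the sum of a convex quadratic function and terms $-\log(\text{affine function})$, and suppose that its Hessian is positive definite. Let $\|\cdot\|_y$ be the norm defined by $\nabla^2\Psi(y)$, and $\|\cdot\|_y^*$ its dual. The *Newton decrement* is $\lambda(y):=\|\nabla\Psi(y)\|_y^*$. Put $\omega(t):=t-\log(1+t)$. Since $\Psi$ is self-concordant, the following facts hold (Ref. 10, Section 4.1).

**Lemma 2.2** Let $y\in\operatorname{dom}\Psi$ and $r:=\|y'-y\|_y$.

(i) If $r<1$, then $y'\in\operatorname{dom}\Psi$ and $(1-r)\|\xi\|_y\le\|\xi\|_{y'}\le\|\xi\|_y/(1-r)$ for all $\xi$.

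(ii) If $\lambda(y)<1$, then the decrement at the Newton iterate of $y$ is at most $[\lambda(y)/(1-\lambda(y))]^2$.

(iii) If $\lambda(y)\le1/2$, then $\Psi$ has a minimizer and $\omega(\lambda(y))\le\Psi(y)-\min\Psi\le\lambda(y)^2$.

(iv) If $y'\in\operatorname{dom}\Psi$, then $\Psi(y')\ge\Psi(y)+\nabla\Psi(y)^{\rm T}(y'-y)+\omega(r)$.

## 3 Accelerated Interior Point Method

In this section $f(x)=c^{\rm T}x$ with $c\ne0$, and $k_1,\dots,k_m$ are known. Define

$$K:=\sqrt m+\Big(\sum_{i=1}^mk_i^4\Big)^{1/4},\qquad\tau_i:=\min(K,K^2/k_i^2),\qquad w_i:=K/(12\tau_i^2).$$

Then $K\ge2$. Since $\tau_i^{-2}\le K^{-2}+k_i^4K^{-4}$, we have

$$1\le\tau_i\le K,\qquad k_i^2\tau_i\le K^2,\qquad\sum\tau_i^{-2}\le1,\qquad\sum\tau_i^{-1}\le\sqrt m\le K.\tag{3}$$

We fix

$$\eta:=10^{-6},\qquad\gamma:=10^{-10},\qquad\alpha:=\gamma^2/K,\qquad\bar G:=20\eta^2/\alpha=\mathcal O(K).$$

These numbers are chosen only to make the estimates easy to check. All constants hidden in $\mathcal O(\cdot)$ are absolute.

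A *state* consists of points $x\in\mathcal F^0$ and $v\in\mathcal R^n$, a number $A>0$, and a quadratic function $P$. The function $P$ is a nonnegative combination of minorants $q_i(x';\cdot)$ with $x'\in\mathcal F^0$. We write $\Lambda_i$ for the total weight of constraint $i$ in $P$, so that $M:=\nabla^2P=\sum\Lambda_iQ_i$. The *estimate function* of the state is

$$\Psi(y):=Ac^{\rm T}y+P(y)+\beta_x(y),\qquad\beta_x(y):=-\sum\log\Big(1-\frac{\ell_i(x;y)}{\tau_is_i(x)}\Big).$$

Its Hessian is

$$\nabla^2\Psi(y)=M+\sum\frac{\nabla g_i(x)\nabla g_i(x)^{\rm T}}{(\tau_is_i(x)-\ell_i(x;y))^2}.$$

This matrix is positive definite if all $\Lambda_i$ are positive. Indeed, a null vector $\xi$ satisfies $Q_i\xi=0$ and $\nabla g_i(x)^{\rm T}\xi=0$ for all $i$. By harmonic convexity, every $g_i$ is then constant on the feasible part of the line $x+t\xi$. So the whole line is feasible, and $\xi=0$.

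**Definition 3.1** A state is *admissible* if $\Lambda_i\ge w_i/s_i(x)$ for all $i$, $v\in\operatorname{dom}\Psi$, and $\lambda(v)\le3\eta$. Its *potential* is $G:=Ac^{\rm T}x-\min\Psi$.

By (2), $\Psi(y)\le Ac^{\rm T}y$ on $\mathcal F$. Hence

$$0\le c^{\rm T}x-\min_{y\in\mathcal F}c^{\rm T}y\le G/A.\tag{4}$$

We now describe one step from an admissible state. The search direction $d$ is given by

$$\nu:=\|c\|_v^*,\qquad u:=v-\nabla^2\Psi(v)^{-1}\big(\nabla\Psi(v)+\eta c/\nu\big),\qquad d:=u-x .$$

**Lemma 3.1** We have $\|u-v\|_v\le4\eta$ and $\|c\|_u^*\le\nu/(1-4\eta)$. Moreover, $\nabla\Psi(u)=-\eta c/\nu+p$ with $\|p\|_u^*\le17\eta^2$, and $\Psi(u)-\min\Psi\ge0.49\eta^2$.

**Proof.** The point $u$ is the Newton iterate of $v$ for $\Psi(y)+\eta c^{\rm T}y/\nu$, whose decrement at $v$ is at most $4\eta$. Lemma 2.2(i) and (ii) give the first three claims, and also $\|c\|_u^*\ge(1-4\eta)\nu$. Thus $\eta-21\eta^2\le\lambda(u)\le2\eta$, and Lemma 2.2(iii) gives the last claim. □

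Write $s_i=s_i(x)$ and $t_+=\max(t,0)$. Put

$$z_i:=\ell_i(x;u)/s_i<\tau_i,\qquad b_i:=\frac1{\tau_i-z_i},\qquad V:=\sum b_i\Big(z_i^2+\frac K{\tau_i}(z_i)_+^2\Big).$$

For a step length $h\in[0,1]$, define

$$e_i:=\frac{\ell_i(x+hd;u)-\ell_i(x;u)}{s_i}=\frac1{s_i}\int_0^h(1-t)\,d^{\rm T}\nabla^2g_i(x+td)\,d\;{\rm d}t\ \ge0,$$

$$t_i:=z_i+e_i,\qquad\pi_i:=\frac{hKb_i}{\tau_is_i}(t_i+4)_+,$$

$$E:=\sum b_ie_i,\qquad W:=\tfrac12\sum\pi_i|d|_i^2,\qquad T(h):=hV+E+W .$$

The function $T$ is continuous and nondecreasing, and $T(0)=0$.

*Line search.* Let $\bar h:=\min(\alpha,\eta/(A\nu))$. If $T(\bar h)\le2\gamma$, take $h=\bar h$. Otherwise take any $h<\bar h$ with $\gamma\le T(h)\le2\gamma$. The step is called *long* if $h=\alpha$, and *short* otherwise.

*Update.* A sign $\sigma=\pm1$ specifies whether $A$ is to increase or to decrease. With $\theta:=(1-h)^{1-\sigma/2}$, set

$$x^+:=x+hd,\quad v^+:=u,\quad A^+:=(1-h)^{-\sigma/2}A,\quad P^+:=\theta P+\sum\pi_iq_i(x^+;\cdot).$$

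Note that $\Lambda_i^+=\theta\Lambda_i+\pi_i$ and

$$1-2h\le\theta\le1-h/2,\qquad\theta A=(1-h)A^+.\tag{5}$$

The line search guarantees

$$hK\le\gamma^2,\qquad hV+E+W\le2\gamma.\tag{6}$$

For the analysis, let $S_i:=\tau_is_i-\ell_i(x;u)=s_i/b_i$, and let $S_i^+:=\tau_is_i(x^+)-\ell_i(x^+;u)$. Put

$$r_i:=1-s_i(x^+)/s_i,\qquad\delta_i:=b_i(z_ir_i+e_i),\qquad\rho_i:=r_i+\delta_i .$$

Since $\tau_ib_i=1+b_iz_i$, we have $S_i^+/S_i=1-b_i(\tau_ir_i+e_i)=1-\rho_i$.

**Lemma 3.2. Feasibility of the Step.** For any $h\ge0$ satisfying (6),

$$\|r\|_2\le3\gamma,\qquad\|\delta\|_1\le7\gamma,\qquad\|\rho\|_2\le10\gamma .$$

Furthermore, $x^+\in\mathcal F^0$, $u\in\operatorname{dom}\Psi^+$, and $\Lambda_i^+\ge w_i/s_i(x^+)$ for all $i$.

**Proof.** We first show that $hK\le\gamma^2$ and $hV\le2\gamma$ imply

$$h\le3\gamma b_i,\qquad hK\tau_ib_i\le3\gamma.\tag{7}$$

If $z_i\ge0$, then $h/b_i\le h\tau_i\le\gamma^2$. Also $\tau_ib_i=1+z_i/\tau_i+b_iz_i^2/\tau_i$, so $hK\tau_ib_i\le2hK+hV$. If $z_i<0$, then $\tau_ib_i\le1$. Also $b_iz_i^2\ge|z_i|-\tau_i$, so $h/b_i\le2h\tau_i+hV$. This proves (7).

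Taylor's formula with integral remainder, together with $h-t\le h(1-t)$, gives

$$r_i=h(z_i+1+\bar e_i),\qquad0\le\bar e_i\le e_i.\tag{8}$$

By (6) and (7), $\sum h^2z_i^2\le3\gamma hV\le6\gamma^2$ and $\sum he_i\le3\gamma E\le6\gamma^2$. Since $h\sqrt m\le\gamma^2$, we get $\|r\|_2\le3\gamma$. From (8) and $h|z_i|\le3\gamma$ we obtain

$$\sum\big|\delta_i-hb_i(z_i^2+z_i)-b_ie_i\big|\le3\gamma E\le6\gamma^2.\tag{9}$$

Considering $|z_i|\ge1/2$ and $|z_i|<1/2$ separately shows that $b_i|z_i|\le2b_iz_i^2+1/\tau_i$. Hence $\|\delta\|_1\le3hV+E+7\gamma^2\le7\gamma$, and so $\|\rho\|_2\le10\gamma$. In particular $s_i(x^+)>0$ and $S_i^+>0$.

It remains to check the weights. By (8), $r_i\le h(t_i+1)$. Using (5) and $|r_i|\le1/2$,

$$\frac{w_i}{s_i(x^+)}-\theta\Lambda_i\le\frac{w_i}{s_i}\cdot\frac{r_i+2h(1-r_i)}{1-r_i}\le\frac{2hw_i}{s_i}(t_i+4)_+ .$$

If $t_i+4>0$, then $1=b_i(\tau_i-t_i+e_i)\le5\tau_ib_i+2\gamma$. Thus

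$$t_i+4>0\quad\Longrightarrow\quad\tau_ib_i\ge1/6.\tag{10}$$

Since $\pi_i=12\tau_ib_i\,hw_i(t_i+4)_+/s_i$, it follows that $\theta\Lambda_i+\pi_i\ge w_i/s_i(x^+)$. □

By (5), the new estimate function is

$$\Psi^+(y)=\theta\Psi(y)+hA^+c^{\rm T}y+R(y),\qquad R:=\sum\pi_iq_i(x^+;\cdot)+\beta_{x^+}-\theta\beta_x.\tag{11}$$

The next lemma is the core of the analysis. It shows that $R$ raises the estimate function at $u$ in proportion to $T(h)$. The gradient of $R$ is of order $\gamma$, and it will enter the potential only through a square.

**Lemma 3.3. Effect of the Update.** Let $\|\cdot\|_+$ be the norm defined by $\nabla^2\Psi^+(u)$. Then

(i) $R(u)\ge T(h)/2-43\gamma^2$;

(ii) $\|\cdot\|_+^*\le2\|\cdot\|_u^*$;

(iii) $\|\nabla R(u)\|_+^*\le45\gamma$.

**Proof.** (i) We have $\beta_x(u)=\sum\log(\tau_is_i/S_i)$. By Lemma 3.2 and (9),

$$\begin{aligned}\beta_{x^+}(u)-\beta_x(u)&=-\sum\log\Big(1-\frac{\delta_i}{1-r_i}\Big)\ge\sum\delta_i-28\gamma^2\\&\ge h\sum b_i(z_i^2+z_i)+E-34\gamma^2 .\end{aligned}$$

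Next, (5) gives $(1-\theta)\beta_x(u)\ge-2h\sum_{z_i<0}\log(1+|z_i|/\tau_i)$. For $z_i<0$, we use $b_i\le1/\tau_i$ and $\log(1+t)\le t/\sqrt{1+t}$ to obtain

$$b_i|z_i|+2\log(1+|z_i|/\tau_i)\le3|z_i|\sqrt{b_i/\tau_i}\le\tfrac12b_iz_i^2+\frac9{2\tau_i}.$$

With (3) and (6), this yields

$$\beta_{x^+}(u)-\theta\beta_x(u)\ge\frac h2\sum b_iz_i^2+E-39\gamma^2 .$$

For the minorants, $q_i(x^+;u)=s_it_i+\frac12(1-h)^2|d|_i^2$. If $t_i\ge0$, then $t_i\ge(z_i)_+$, so $\pi_is_it_i\ge hKb_i(z_i)_+^2/\tau_i$. If $t_i<0$, then $z_i<0$, $b_i\le1/\tau_i$ and $t_i(t_i+4)_+\ge-4$, so $\pi_is_it_i\ge-4hK/\tau_i^2$. Therefore

$$\sum\pi_iq_i(x^+;u)\ge hK\sum b_i(z_i)_+^2/\tau_i+W/2-4\gamma^2 .$$

Adding the last two displays proves (i).

(ii) Let $D_i:=\nabla g_i(x^+)-\nabla g_i(x)$, and write $H_i(t):=\nabla^2g_i(x+td)$. The segment from $x$ to $x^+$ lies in $\mathcal F$. By the Cauchy-Schwarz inequality and (1),

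$$(D_i^{\rm T}\xi)^2\le\int_0^hd^{\rm T}H_i(t)d\;{\rm d}t\int_0^h\xi^{\rm T}H_i(t)\xi\;{\rm d}t\le2s_ie_i\cdot hk_i^2|\xi|_i^2 .$$

By (3) and (7), $hb_ik_i^2/w_i\le12hK\tau_ib_i\le36\gamma$. Since $1/s_i\le\Lambda_i/w_i$, we get

$$(D_i^{\rm T}\xi/S_i)^2\le72\gamma\,b_ie_i\,\Lambda_i|\xi|_i^2 .$$

Put $\|\xi\|_M^2:=\xi^{\rm T}M\xi$. A second use of the Cauchy-Schwarz inequality, with $E\le2\gamma$, gives

$$\sum|D_i^{\rm T}\xi|/S_i\le12\gamma\|\xi\|_M.\tag{12}$$

Now $\|\xi\|_u^2=\|\xi\|_M^2+\sum(\nabla g_i(x)^{\rm T}\xi/S_i)^2$, where $M\preceq M^+/\theta$ and

$$\nabla g_i(x)/S_i=(1-\rho_i)\nabla g_i(x^+)/S_i^+-D_i/S_i .$$

By the triangle inequality and (12), $\|\xi\|_u\le(1+23\gamma)\|\xi\|_+$. This implies (ii).

(iii) We have

$$\nabla R(u)=\sum\Big(\pi_i+\frac1{S_i^+}-\frac\theta{S_i}\Big)\nabla g_i(x^+)+\theta\sum\frac{D_i}{S_i}+(1-h)\sum\pi_iQ_id .$$

The $\|\cdot\|_+^*$-norm of the first term is at most the Euclidean norm of the vector with entries

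$$S_i^+\big(\pi_i+1/S_i^+-\theta/S_i\big)=(1-\rho_i)\pi_iS_i+(1-\theta)+\theta\rho_i .$$

By (10), $\pi_iS_i\le hK\big((z_i)_+/\tau_i+6b_ie_i+4/\tau_i\big)$. Since $b_i\ge1/\tau_i$ when $z_i\ge0$, we have $\sum(hK(z_i)_+/\tau_i)^2\le hK\cdot hV\le2\gamma^3$. So the vector $(\pi_iS_i)$ has norm at most $\sqrt{2\gamma^3}+\gamma^2(12\gamma+4)\le\gamma/2$. As $(1-\theta)\sqrt m\le2\gamma^2$, the first term has norm at most $11\gamma$.

By (12) and $\theta M\preceq M^+$, the second term has norm at most $12\gamma$.

For the third term, $(t_i+4)_+\le3K+e_i$ and (7) give

$$\pi_i/\Lambda_i\le12h\tau_ib_i(3K+e_i)\le12(9\gamma+2\gamma^3)\le120\gamma .$$

Hence

$$\Big|\sum\pi_id^{\rm T}Q_i\xi\Big|\le\sqrt{2W}\sqrt{120\gamma}\,\|\xi\|_M\le22\gamma\|\xi\|_+ .$$

The three bounds add up to $45\gamma$. □

**Lemma 3.4. Reduction in the Potential.** The new state is admissible, and $G^+\le\theta G+5\eta^2$. If the step is short, then $G^+\le\theta G-\eta^2/3$.

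**Proof.** Let $a:=\eta-hA\nu\in[0,\eta]$. By (11) and Lemma 3.1,

$$\nabla\Psi^+(u)=(hA^+\nu-\theta\eta)\,c/\nu+\theta p+\nabla R(u).$$

Since $|A^+/A-1|\le h$, we have $|hA^+\nu-\theta\eta|\le a+3h\eta$. Lemma 3.3 therefore bounds the new decrement by

$$\lambda^+\le2\Big(\frac{a+3h\eta}{1-4\eta}+17\eta^2\Big)+45\gamma\le2a+\frac\eta{100}\le3\eta .$$

Together with Lemma 3.2, this proves admissibility.

By (5), $A^+c^{\rm T}x^+=\theta Ac^{\rm T}x+hA^+c^{\rm T}u$. Using Lemma 2.2(iii) and (11), and then Lemmas 3.1 and 3.3(i), we find

$$\begin{aligned}G^+&\le A^+c^{\rm T}x^+-\Psi^+(u)+(\lambda^+)^2\\&=\theta\big(Ac^{\rm T}x-\Psi(u)\big)-R(u)+(\lambda^+)^2\\&\le\theta G-0.4\eta^2-T(h)/2+(2a+\eta/100)^2 .\end{aligned}$$

The first bound follows from $a\le\eta$. In a short step, either $a=0$ or $T(h)\ge\gamma=100\eta^2$. Both cases give the second bound. □

**Corollary 3.1** Consider consecutive steps from an admissible state with $G\le\Gamma$, where $\bar G/2\le\Gamma\le\bar G$. Then every state satisfies $G\le\Gamma$ and

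$$\|x-v\|_v\le2\bar G.\tag{13}$$

If $N_1$ of the first $N$ steps are long, then

$$N\le16N_1+3\bar G/\eta^2.\tag{14}$$

**Proof.** A short step decreases $G$. After a long step, $G^+\le(1-\alpha/2)\Gamma+5\eta^2\le\Gamma$. Since $G\ge0$, Lemma 3.4 gives $(N-N_1)\eta^2/3\le\bar G+5\eta^2N_1$, which is (14).

Let $t=\|x-v\|_v$. By Lemma 2.2(iv) and $\Psi(x)\le Ac^{\rm T}x$, we have $\omega(t)-3\eta t\le G$. The left side is at least $t/2$ for $t\ge4$, and (13) follows. □

For a vector $c'$, let $\operatorname{osc}(c'):=\max_{y,y'\in\mathcal F}c'^{\rm T}(y-y')$. The next lemma applies with $\kappa=K^2$. We keep $\kappa$ general for use in Section 4.

**Lemma 3.5** Suppose that $\nabla^2g_i\preceq\kappa Q_i$ on $\mathcal F$ for all $i$, where $\kappa\ge1$. In an admissible state satisfying (13):

(i) $\|c'\|_v^*\le\mathcal O(\kappa K^2)\operatorname{osc}(c')$ for every vector $c'$;

(ii) the line search can be done with $\mathcal O(\log(\kappa K))$ evaluations of the functions $g_i$ and their gradients.

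**Proof.** Let $\|y-v\|_v<1$. Then $y\in\operatorname{dom}\Psi$, so $\ell_i(x;y)<Ks_i$. From (13) and $\Lambda_i\ge1/(12Ks_i)$ we get

$$|y-x|_i^2\le(2\bar G+1)^2/\Lambda_i=\mathcal O(K^3)\,s_i.\tag{15}$$

(i) As long as $x+t(y-x)\in\mathcal F$ with $t\ge0$, we have

$$g_i(x+t(y-x))\le s_i\big(-1+t(K+1)+\mathcal O(\kappa K^3t^2)\big).$$

The right side is negative for $t\le t_0:=1/(C\kappa K^2)$, where $C$ is a large absolute constant. By continuity, $x+t_0(y-x)\in\mathcal F$. Hence $|c'^{\rm T}(y-x)|\le\operatorname{osc}(c')/t_0$. This also holds for $y=v$, so $|c'^{\rm T}(y-v)|\le2\operatorname{osc}(c')/t_0$. Taking the supremum over $y$ proves (i).

(ii) Suppose that $T(\bar h)>2\gamma$. Let $h_0:=\min(\bar h,2\gamma/V)$, so that $T(h_0)\ge2\gamma$. Let $h_1\le h_0$ be the first point where $T=2\gamma$. By (7), $h_0b_i\le1$.

For $h\le h_1$ the point $x+hd$ is feasible, by Lemma 3.2. So (15) with $y=u$ bounds $|d|_i^2/s_i$, $e_i$, the derivative of $e_i$ in $h$, and $(t_i+4)_+$ by $\mathcal O(\kappa K^3)$. As $m\le K^2$, the Lipschitz constant of $T$ on $[0,h_1]$ is at most $(\kappa K)^{\mathcal O(1)}/h_0$. The acceptable step lengths thus contain an interval of length $h_0/(\kappa K)^{\mathcal O(1)}$, and bisection on $[0,h_0]$ finds one in $\mathcal O(\log(\kappa K))$ trials. □

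The complete method first decreases $A$ for an auxiliary objective, and then increases $A$ for the true one.

**Algorithm 3.1. Accelerated Interior Point Algorithm.** The input is $c$, $g_1,\dots,g_m$, $k_1,\dots,k_m$, $x^0$ and $\epsilon$.

**Step 0** Set $x=v=x^0$, $A=1$, $P=\sum(w_i/s_i(x^0))\,q_i(x^0;\cdot)$, and
$$c^0=-\sum\Big(w_i+\frac1{\tau_i+1}\Big)\frac{\nabla g_i(x^0)}{s_i(x^0)}.$$

**Step 1** While $A\|c^0\|_v^*>\eta$, take a step with objective $c^0$ and $\sigma=-1$.

**Step 2** Replace $c^0$ by $c$ and set $A=\eta/\|c\|_v^*$. Replace $v$ by its Newton iterate for the new function $\Psi$.

**Step 3** While $A<\bar G/\epsilon$, take a step with objective $c$ and $\sigma=+1$.

**Step 4** Return $x$.

**Theorem 3.1** Under Assumptions 2.1 and 2.2, with $f(x)=c^{\rm T}x$, Algorithm 3.1 returns an $\epsilon$-optimal solution after

$$\mathcal O\big(K\log(K\Theta(2+\operatorname{osc}(c)/\epsilon))\big)$$

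iterations. Each iteration needs one $n\times n$ matrix factorization and $\mathcal O(\log K)$ evaluations of the constraint functions and their gradients.

**Proof.** The choice of $c^0$ gives $\nabla\Psi(x^0)=0$. So the initial state is admissible for the objective $c^0$, and

$$G=\sum w_i+\sum\log(1+1/\tau_i)\le2K\le\bar G/2 .$$

Corollary 3.1 therefore applies in Step 1 with $\Gamma=\bar G/2$. By Lemma 2.1, $\operatorname{osc}(c^0)\le20K\Theta\max_ik_i^2$. By Lemma 3.5, $\|c^0\|_v^*\le K^{\mathcal O(1)}\Theta$ throughout Step 1. No step increases $A$, and a long step multiplies it by at most $e^{-\alpha/2}$. Hence there are $\mathcal O(K\log(K\Theta))$ long steps. By (14), the same bound holds for all steps in Step 1.

In Step 2, the removed linear term and the added one both have $\|\cdot\|_v^*$-norm at most $\eta$. The decrement at $v$ is thus at most $5\eta$, and the Newton step restores admissibility. By Lemma 2.2(iii) and (13), both applied before that Newton step, the new potential is at most

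$$\bar G/2+2\eta\cdot2\bar G+25\eta^2\le\bar G .$$

So Corollary 3.1 applies in Step 3 with $\Gamma=\bar G$. By Lemma 3.5, Step 3 starts with $1/A\le K^{\mathcal O(1)}\operatorname{osc}(c)$. No step decreases $A$, and a long step multiplies it by at least $e^{\alpha/2}$. With (14), this gives the iteration bound. The output is $\epsilon$-optimal by (4), and Lemma 3.5(ii) bounds the number of evaluations. □

**Remark 3.1** By Lemma 3.4, the quantity $G-\sigma(12\eta^2/\alpha)\log A$ falls by at least $\eta^2/3$ in every step. In this sense the algorithm is a potential reduction method.

**Remark 3.2** Hessians are evaluated only at $x^0$, a possibility already noted in Ref. 7. An infeasible trial point in the line search can simply be rejected, since Lemma 3.2 shows that $T>2\gamma$ there.

## 4 Nonlinear Objective Case

We now allow a general objective. Put $k:=\max_{0\le i\le m}k_i$ and

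$$L:=\log\big(mk\Theta(2+\Delta/\epsilon)\big).$$

We apply Algorithm 3.1 to the problem

$$\min\{t\mid x\in\mathcal F,\ f(x)-t\le0,\ t-f(x^0)-2\epsilon\le0\},\tag{16}$$

starting from $(x^0,f(x^0)+\epsilon)$. No lower bound on $f^*$ is required.

**Theorem 4.1** Let Assumptions 2.1 and 2.2 hold, and let $k_0,\dots,k_m$ be known. Then an $\epsilon$-optimal solution of (CP) is found in

$$\mathcal O\Big(\Big[\sqrt m+\Big(\sum_{i=0}^mk_i^4\Big)^{1/4}\Big]L\Big)$$

iterations, which is at most $\mathcal O((\sqrt m+k\,m^{1/4})L)$. Each iteration needs one factorization of a matrix of order $n+1$ and $\mathcal O(\log(2mk))$ evaluations of the functions and their gradients.

**Proof.** Problem (16) has a bounded feasible region and $m+2$ constraints, with harmonic constants $k_1,\dots,k_m,k_0,1$. Both new slacks equal $\epsilon$ at the starting point and are at most $\Delta+2\epsilon$ on the feasible region. The objective $t$ varies by at most $\Delta+2\epsilon$, and its minimum is $f^*$. Theorem 3.1 gives the stated bounds and a feasible pair with $f(x)\le t\le f^*+\epsilon$. □

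If the constraints are linear or quadratic, we may take $k_1=\dots=k_m=1$. The bound then becomes $\mathcal O((\sqrt m+k_0)L)$.

When the optimal value is known instead of the harmonic constants, we guess a common constant and check the consequences of the guess.

**Algorithm 4.1. Variant for a Known Optimal Value.** The input is $f$, $g_1,\dots,g_m$, $x^0$, $f^*$ and $\epsilon$.

**Step 0** Set $\hat k=m^{1/4}$.

**Step 1** Run Algorithm 3.1 on (16) with all harmonic constants set to $\hat k$. After each iteration, and after Step 2 of that algorithm, test $\lambda(v)\le3\eta$, (13) and (14). In (14), count the steps of the current loop only. If a test fails, go to Step 3.

**Step 2** If the returned point satisfies $f(x)-f^*\le\epsilon$, stop.

**Step 3** Double $\hat k$ and return to Step 1.

**Theorem 4.2** Under Assumptions 2.1 and 2.2, Algorithm 4.1 finds an $\epsilon$-optimal solution of (CP) in a total of $\mathcal O((\sqrt m+k\,m^{1/4})L)$ iterations. The cost of an iteration is as in Theorem 4.1.

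**Proof.** A run with guess $\hat k$ has $K=\mathcal O(\hat k\,m^{1/4})$. If $\hat k\ge k$, no test fails and the run succeeds, by the proofs of Theorems 3.1 and 4.1. Hence all guesses satisfy $\hat k\le\max(m^{1/4},2k)$.

Consider a run with $\hat k<k$. Then (1) may fail, but $\nabla^2g_i\preceq k\hat kQ_i\preceq k^2Q_i$ still holds on the feasible region, and $\nabla^2\Psi$ is still positive definite. The proofs of Lemmas 3.1 and 3.2 do not use (1) or (2). So, until a test fails, the steps are well defined and the states are admissible.

For these states, Lemma 3.5 applies with $\kappa=k^2$. Lemma 2.1, with the true constants, still bounds $\operatorname{osc}(c^0)$. As in the proof of Theorem 3.1, the run therefore has $\mathcal O(\hat k\,m^{1/4}L)$ long steps. The test (14) extends this bound to all its steps. Summing over the geometric sequence of guesses proves the theorem. □

## 5 Dependence on the Harmonic Constant

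We show that linear growth in $k$ cannot be avoided by deterministic methods, even if they evaluate Hessians at every point they visit. The quadratic function and the adversary argument below are classical (Refs. 10 and 16). Arjevani and Shamir (Ref. 17) proved a second order lower bound in terms of the square root of the Euclidean condition number. Here we need a $k$-harmonically convex function that is as hard as a quadratic with condition number of order $k^2$.

**Theorem 5.1** Let $k\ge4$, $N\ge1$ and $n\ge2N+2$. Let the only constraint be $\|x\|_2^2-k\le0$, and let $x^0=0$. Consider a deterministic method that learns about $f$ only through $N$ evaluations of $(f,\nabla f,\nabla^2f)$. There is a $k$-harmonically convex function $f$ with $\Delta\le k^2$ for which the output $\hat x$ satisfies

$$f(\hat x)-f^*\ge\tfrac13\exp(-16(N+1)/k).$$

**Proof.** Put $a=k/2$ and $\zeta=(a-1)/(a+1)$. Given orthonormal vectors $u_1,\dots,u_{N+1}$, let $B$ vanish on their orthogonal complement and be tridiagonal in this basis. Its off-diagonal entries are $-1$ and its diagonal is $(2,\dots,2,2-\zeta)$. Define

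$$H=I+\tfrac{a^2-1}4B,\qquad\varphi(x)=\tfrac12x^{\rm T}Hx-\tfrac{a^2-1}4u_1^{\rm T}x .$$

Then $I\preceq H\preceq a^2I$. Substitution shows that $y=\sum_j\zeta^ju_j$ minimizes $\varphi$. Moreover, $\|y\|_2^2\le a$ and $\varphi(0)-\varphi(y)=(a-1)^2/8$.

When the method asks its $j$-th point $x_j$, choose $u_j$ orthogonal to $x_1,\dots,x_j$ and $u_1,\dots,u_{j-1}$. Treat $\hat x$ as $x_{N+1}$. Then $x_j$ is orthogonal to $u_l$ for all $l\ge j$, so $\varphi(x_j)$ and $\nabla\varphi(x_j)$ depend only on $u_1,\dots,u_j$. Answer the $j$-th query with $(\varphi(x_j),\nabla\varphi(x_j),aI)$. Since $u_{N+1}^{\rm T}\hat x=0$, we have

$$\varphi(\hat x)-\varphi(y)\ge\tfrac12\zeta^{2N+2}.$$

It remains to construct a function consistent with these answers. Fix a smooth function $\psi_0:\mathcal R\to[0,1]$ that equals $1$ on $(-\infty,-1]$ and $0$ on $[0,\infty)$. For $r_0>0$ and $J\ge1$, let $\psi(t)=\psi_0(J^{-1}\log(t/r_0))$, with $\psi(0)=1$. Then $|t\psi'(t)|$ and $|t^2\psi''(t)|$ are $\mathcal O(1/J)$. Summing over the distinct query points, set

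$$f(x)=\varphi(x)+\tfrac12\sum_j\psi(\|x-x_j\|_2)\,(x-x_j)^{\rm T}(aI-H)(x-x_j).$$

For small $r_0$ the added terms have disjoint supports, so $f$ reproduces all the answers.

For large $J$, every Hessian of $f$ is within $1/3$, in spectral norm, of a matrix $H_t=(1-t)H+taI$ with $t\in[0,1]$. These matrices commute, and they satisfy $I\preceq H_t\preceq aH_{t'}$ for all $t,t'\in[0,1]$. Hence $f$ is convex, with harmonic constant $a(4/3)/(2/3)=k$.

Finally, $|f-\varphi|\le a^2r_0^2/2$, and $y$ is feasible. For small $r_0$ we therefore have $\Delta\le k^2$ and $f(\hat x)-f^*\ge\zeta^{2N+2}/3$. The claim follows from $\log(1/\zeta)\le8/k$. □

Thus, in sufficiently high dimension, accuracy $\epsilon$ requires $N+1\ge(k/16)\log(1/(3\epsilon))$. For these instances $\Theta=1$, so for $\epsilon\le k^{-2}$ Theorem 4.1 gives $\mathcal O(k\log(1/\epsilon))$ iterations. The number of evaluations is then optimal up to the factor $\log k$ spent in the line search.

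## 6 Conclusions

For harmonically convex programs with a bounded feasible region and a given interior point, we have reduced the coefficient of $\log(1/\epsilon)$ in the iteration bound to $\mathcal O(\sqrt m+k\,m^{1/4})$. This holds under either alternative considered by Sturm and Zhang (Ref. 7), a known harmonic constant or a known optimal value. Their coefficients are $k(m+k)$ and $mk^2$, and that of Refs. 4 and 5 is $\sqrt m\,k^6$.

The terms that do not involve $\epsilon$ are not always comparable. Ours depend on the logarithm of the worst slack ratio $\Theta$, whereas those of Ref. 7 depend on the initial value of the potential function. Our absolute constants are very large, and we make no claim about practical performance. Theorem 5.1 settles the exponent of $k$ for deterministic methods in high dimension. We have not determined whether the factor $m^{1/4}$ that multiplies $k$ is the best possible.
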